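# The Optimal Maximum Error of Locally Private Frequency Oracles for Transactions of Unequal Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent itemset mining under local differential privacy (LDP) relies on a frequency oracle for users who hold sets of items. Zhao et al. let the transaction lengths $l_1,\dots,l_n$ be public and bound the error of their oracle in terms of $\sum_i l_i^2$. We determine the minimax maximum error of non-interactive oracles with public lengths, up to absolute constants. The result covers arbitrary lengths and every privacy budget $\varepsilon$, provided that the numbers of users and items exceed explicit thresholds and the failure probability is below an absolute constant. The error is $\sqrt{V/n}$, where $V$ is the value of an explicit convex program. It is attained by an oracle that mixes two kinds of report and decides, item by item, which kind to read from which users. The lower bound holds for biased estimators and allows public randomness. For a common length $l$, within the stated range, the error decays as $e^{-\varepsilon/(2l+2)}$ up to logarithmic factors once $\varepsilon\ge l$.

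**Keywords:** local differential privacy, frequency oracle, set-valued data, minimax error

## 1 Introduction

Private frequent itemset mining repeatedly solves the following task. Each of $n$ users holds a transaction $T_i\subseteq[d]$, and an untrusted aggregator must estimate the fraction $f_v$ of transactions containing each item $v$.

Zhao et al. [1] treat the lengths $l_i$ as non-sensitive. Their main accuracy result (Theorem 3 in [1]) bounds the error of their oracle IHFO by
$$O\Big(\sqrt{\textstyle\sum_i l_i^2\log(1/\beta)}\,\big/(n\varepsilon)\Big)$$
with probability $1-\beta$. For a guarantee on all items at once, the logarithm must be read as $\Lambda=\ln(d/\beta)$. For $\varepsilon>1$, the factor $1/\varepsilon$ stands for $(e^\varepsilon+1)/(e^\varepsilon-1)$.

**Motivation and Challenges.** Optimal rates are known for a common length bound and $\varepsilon=O(1)$. Larger budgets raise two difficulties. First, no single report suits all items: rare items need few false matches, while common items need reports that cover much of the transaction. Second, an item can be common among long transactions and rare among short ones, so the users cannot be analyzed one length at a time.

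**Contribution.** Put
$$\chi=(e^{\varepsilon/2}-1)^2,\qquad s_i=\frac{\varepsilon}{l_i+1},\qquad \lambda_i=\ln\frac{l_i}{\beta},\qquad w_i=\lambda_i+s_i .$$
For a nonnegative vector $z$, let $\|z\|_w=\sup_{t>0}\,t\sum_{i:w_i\ge t}z_i$, and define $\|z\|_\lambda$ likewise. Let
$$V=\frac1n\min_{e^{-s_i}\le\eta_i\le1}\Big\{\frac{\Lambda}{\chi}\sum_i\frac{l_i}{\eta_i}+\|\eta\|_\lambda+\|\delta\|_w\Big\},\qquad \delta_i=\max\Big\{1,\frac{l_i}{\varepsilon}\Big\}(e^\varepsilon\eta_i)^{-1/l_i}.\tag{1}$$
This program is convex. Informally, $\eta_i$ is the probability that the report of user $i$ ignores her data, and $\delta_i$ is the variance caused by false matches.

**Main Theorem.** *There are absolute constants $C_0,\beta_0>0$ such that, if*
$$n\ge \frac{C_0\,l_{\max}^2\Lambda^4}{\min\{1,\varepsilon^2,V^3\}},\tag{2}$$
$$\beta\le\beta_0\quad\text{and}\quad d\ge C_0\,l_i^2e^{4s_i}\ \text{ for all } i,\tag{3}$$
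*then the smallest maximum error that a non-interactive protocol can guarantee with probability $1-\beta$ is $\Theta(\sqrt{V/n})$. The upper bound needs only (2) and $\beta\le1/e$.*

The value $V$ depends on the lengths only through their empirical distribution, and $V\ge e^{-\varepsilon}$. Hence (2) holds for all large $n$. If a constant fraction of the users have $l_i\ge\varepsilon$, then $V=\Omega(1)$. Table 1 gives closed forms.

**Table 1.** $n$ times the squared maximum error, up to constants. The last three rows are optimal under (2) and (3). Here $\bar l$ is the mean length.

| Method | Range | Value |
|---|---|---|
| IHFO [1] | all $\varepsilon$ | $\Lambda\,\frac1n\sum_i l_i^2/\min\{1,\varepsilon^2\}$ |
| Common length bound [5, 6] | $\varepsilon\le1$ | $\Lambda l_{\max}/\varepsilon^2$ |
| The same with a split budget | $\varepsilon\ge1$ | $\Lambda l_{\max}/\varepsilon$ |
| This paper | $\varepsilon\le1$ | $\Lambda\bar l/\varepsilon^2$ |
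| This paper | $1\le\varepsilon\le\min_i l_i$ | $\Lambda\bar le^{-\varepsilon}+\frac1{n\varepsilon}\max_{D\ge1}\ln(D/\beta)\sum_{l_i\ge D}l_i$ |
| This paper | all $l_i=l\le\varepsilon$ | $l\Lambda e^{-\varepsilon}+\sqrt{l\lambda\Lambda e^{-\varepsilon}}+(\lambda w^l)^{1/(l+1)}e^{-\varepsilon/(l+1)}$ |

The row for $\varepsilon\le1$ is a routine refinement of known results. Our contributions concern general budgets.

- We give an oracle that attains $\sqrt{V/n}$, even when some transactions are much longer and others much shorter than $\varepsilon$.
- We prove the matching lower bound. It applies also when the error is far below $1/\sqrt n$, where a reduction from distribution estimation gives nothing.

**Roadmap.** Section 2 reviews earlier work and fixes the model. Section 3 describes the oracles, Section 4 analyzes them and proves optimality, and Section 5 concludes.

## 2 Related Work and Preliminary

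### 2.1 Related Work

Padding and sampling [2] reports one item per transaction. PrivSet [3] and the Wheel mechanism [4] perturb the transaction as a whole. For $l$-sparse vectors and small $\varepsilon$, Zhou et al. [5] showed that the maximum error is about $\sqrt{l\log d/n}/\varepsilon$, with an extra factor $\sqrt{\log(n/\beta)}$ in their upper bound. The mechanisms of [6, 7] avoid that loss. These works use a common length bound, and [7] leaves strongly unequal lengths for future study.

For single items, the maximum error at small $\varepsilon$ was settled in [8, 9], and the optimal squared Euclidean error is studied in [10, 11]. Canonne and Gentle [12] treat the maximum error at large $\varepsilon$. Theorem 3 of their arXiv version states a bound with leading term $\sqrt{\log d/(ne^\varepsilon)}$ for empirical frequencies. The case $l=1$ of our lower bound shows that this cannot hold for all large $\varepsilon$, $d$ and $n$. Their corollary for distribution learning has an additional term $1/\sqrt n$ and is not contradicted.

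We use several existing ideas.

- Our basic randomizer is a threshold rule in the style of PrivUnit [13]. With threshold one it is a version of PrivSet and Wheel. With the majority threshold it is the hypercube mechanism of [14] restricted to the transaction.
- Its compression extends the pairwise independent encoding of [15].
- The data-independent part of a randomizer is the privacy blanket of [16].
- Our testing arguments follow [8, 17] and the entropy proof of Chang's inequality [18]. Anti-concentration was used for LDP lower bounds in [9].

### 2.2 Definition

The integers $1\le l_i\le d$ are public, and $|T_i|\le l_i$.

**Definition 1.** In a *non-interactive protocol*, public coins are drawn first. User $i$ then sends a report $Y_i\sim Q_i(\cdot\mid T_i)$, independently of the other users. For every value of the coins, we require $Q_i(y\mid T)\le e^\varepsilon Q_i(y\mid T')$ for all $y$ and all $T,T'$ of size at most $l_i$. The protocol has *error $\alpha$* if, on every dataset, $\max_v|\hat f_v-f_v|\le\alpha$ with probability at least $1-\beta$.

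We write sums over reports; general output spaces are handled with densities. Any randomness of the aggregator is included in the coins.

When all $l_i$ are equal, this is ordinary $\varepsilon$-LDP. Our lower bound uses only transactions of size exactly $l_i$, so it covers the Item-Level model of [1]. That model also asks for the ratio bound across different lengths, although the length itself is released. The oracle of Section 3.2 meets this extra requirement. We do not claim it for the oracle of Section 3.3.

Throughout, $\beta\le1/e$ and $x_{iv}=\mathbf 1[v\in T_i]$. The symbols $\lesssim,\asymp,c,C$ hide absolute constants. Put $t_0=\ln(1/\beta)$, and call $t_0,2t_0,4t_0,\dots$ the *levels*. All $\lambda_i$ and $w_i$ are at least $t_0$, so summing a geometric series gives
$$\|z\|_w\le4\max_{t\text{ a level}}\ t\sum_{t\le w_i<2t}z_i,\tag{4}$$
and likewise for $\lambda$. Also $\|z\|_\lambda\le\|z\|_w$.

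We use Bernstein's inequality in the following form. A sum of independent centered terms, each bounded by $b$ and with total variance $\sigma^2$, exceeds $y$ in absolute value with probability at most $2\exp(-c\min\{y^2/\sigma^2,y/b\})$.

## 3 Method for Frequency Estimation

### 3.1 The Threshold Randomizer

The randomizer has parameters $l$, $r$ and $p$.

*Encoding.* Pad $T$ with dummy items to size exactly $l$.

*Perturbation.* Let $\mu_p$ be the law of a set that contains each real or dummy item independently with probability $p$. Report a set $Z$ with probability proportional to $e^\varepsilon\mu_p(Z)$ if $|Z\cap T|\ge r$, and to $\mu_p(Z)$ otherwise.

*Decoding.* Say that $Z$ *matches* $v$ if $v\in Z$. Let $B\sim\mathrm{Bin}(l,p)$ and
$$\psi=\mathbb P(B\ge r),\qquad \pi=\frac{(e^\varepsilon-1)\psi}{1+(e^\varepsilon-1)\psi}.$$
The report follows $\mu_p$ conditioned on $|Z\cap T|\ge r$ with probability $\pi$, and follows $\mu_p$ otherwise. By symmetry,
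$$\mathbb P(v\in Z)=p+\gamma\,\mathbf 1[v\in T],\qquad \gamma=\pi\big(\mathbb E[B\mid B\ge r]/l-p\big).\tag{5}$$

### 3.2 MFO: A Basic Version

In the *majority frequency oracle*, user $i$ takes the odd number $l\in\{l_i,l_i+1\}$, together with $p=1/2$ and $r=(l+1)/2$. The estimate is
$$\hat f_v=\frac1n\sum_i\frac{\mathbf 1[v\in Z_i]-1/2}{\gamma_i}.$$

### 3.3 LSFO: An Optimal Version

The *level-selecting frequency oracle* is used when $\varepsilon>8$. Take a minimizer of (1) and replace each $\eta_i$ by $\max\{\eta_i,\min\{1,V/\Lambda\}\}$. Since $\lambda_i\le\Lambda$, this adds at most $nV$ to the objective. With $U=2nV$ and $b_i=l_i/\eta_i$, we therefore have
$$\sum_i b_ie^{-\varepsilon}\le U/\Lambda,\qquad\|\eta\|_\lambda\le U,\qquad\|\delta\|_w\le U.\tag{6}$$

For $\max\{4,\varepsilon/l_i\}\le u\le\varepsilon$, let $\mathrm{TR}_u$ be the threshold randomizer with $l=l_i$, with $r=\lfloor\varepsilon/u\rfloor$, and with $p$ a power of two between $4e^{-u}r/l$ and $8e^{-u}r/l$. Let $t_*$ be the smallest level that is at least $\Lambda$, so that $t_*<2\Lambda$.

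**Algorithm 1 (LSFO).**

*User side.* User $i$ chooses and announces one of two types.

1. With probability $\rho_i=\eta_i/2$, she sends a *screening* report from $\mathrm{TR}_\varepsilon$.
2. Otherwise she sends a *counting* report. If $s_i\le4$, it comes from $\mathrm{TR}_8$. If $s_i>4$, it uses $r=l=l_i$ and a power of two $p\in[2\delta_i,4\delta_i]$.

*Aggregator side.* For each item $v$:

3. Let $g_{iv}=(\mathbf 1[i\text{ sent a screening report matching }v]-\rho_ip)/(\rho_i\gamma)$, using her screening parameters $p,\gamma$. Define $h_{iv}$ in the same way from counting reports, with $1-\rho_i$ in place of $\rho_i$.
4. Find the largest level $t\le t_*$ with $\hat m_t(v):=\sum_{w_i<t}b_ig_{iv}\le U/t$. The level $t_0$ always qualifies.
5. For this $t$, return $\hat f_v=\frac1n\big(\sum_{w_i<t}g_{iv}+\sum_{w_i\ge t}h_{iv}\big)$.

Screening is precise for an item that few users hold. Step 4 estimates how far up the list of users it remains precise for $v$.

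## 4 Analysis

### 4.1 Privacy Guarantee

**Lemma 1.** *Both oracles satisfy Definition 1.*

*Proof.* The weights lie in $\{1,e^\varepsilon\}$, and the normalizer $1+(e^\varepsilon-1)\psi$ does not depend on $T$. The type of a report is independent of $T$. In MFO, $\psi=1/2$ for every length, so the ratio bound also holds across lengths. ∎

### 4.2 Accuracy Analysis

**Theorem 1.** *For all parameters, MFO is unbiased and has error at most*
$$\frac{e^\varepsilon+1}{e^\varepsilon-1}\cdot\frac2n\sqrt{\ln(2d/\beta)\sum_i(l_i+1)}.$$

*Proof.* Unbiasedness follows from (5). Here $\pi=(e^\varepsilon-1)/(e^\varepsilon+1)$. Khintchine's inequality [19] gives
$$\mathbb E[B\mid B\ge r]-l/2=\mathbb E|B-l/2|\ge\sqrt{l/8}.$$
Thus $\gamma_i\ge\pi/\sqrt{8(l_i+1)}$. The $i$-th summand ranges over an interval of length $1/\gamma_i$. Apply Hoeffding's inequality and a union bound over $v$. ∎

**Lemma 2.** *In LSFO, $g_{iv}$ and $h_{iv}$ have mean $x_{iv}$ and absolute value $O(b_i)$, and*
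$$\operatorname{Var}g_{iv}\lesssim b_i(e^{-\varepsilon}+x_{iv}),\qquad\operatorname{Var}h_{iv}\lesssim\delta_i+\eta_ix_{iv}.$$

*Proof.* The means follow from (5). For $\mathrm{TR}_u$ we have $pl\le r/2$, and hence $(1-p)^l\ge4^{-pl}\ge2^{-r}$. Therefore
$$\psi\ge\binom lrp^r(1-p)^l\ge\Big(\frac{lp}{2r}\Big)^r\ge(2e^{-u})^r\ge2e^{-\varepsilon}.$$
It follows that $\pi\ge1/2$, that $\gamma\ge r/(4l)\ge\varepsilon/(8ul)$, and that $p/\gamma\le32e^{-u}$.

If this randomizer is used with probability $\rho$, the resulting estimate is bounded by $1/(\rho\gamma)$ and has variance at most $(p/\gamma+x_{iv})/(\rho\gamma)$. Taking $u=\varepsilon$ proves the claims for $g_{iv}$. If $s_i\le4$, taking $u=8$ gives $\operatorname{Var}h_{iv}\lesssim l_i/\varepsilon\lesssim\delta_i$.

If $s_i>4$, then $\delta_i=(e^\varepsilon\eta_i)^{-1/l_i}\le e^{-s_i}$, so $p<0.1$. Also $\psi=p^{l_i}\ge2e^{-\varepsilon}/\eta_i$, which gives $1-\pi\le\eta_i/(1+\eta_i)$ and $\gamma\ge0.45$. The indicator in $h_{iv}$ equals one with probability at most $4\delta_i$ when $x_{iv}=0$. It equals zero with probability at most $\rho_i+1-\pi\le2\eta_i$ when $x_{iv}=1$. ∎

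**Theorem 2 (Upper Bound).** *Under (2), MFO for $\varepsilon\le8$ and LSFO for $\varepsilon>8$ have error $O(\sqrt{V/n})$.*

*Proof.* For $\varepsilon\le8$ we have $V\gtrsim\Lambda\bar l/\varepsilon^2$, and Theorem 1 applies.

Let $\varepsilon>8$ and $b=\max_ib_i$. Since $b\le l_{\max}\Lambda/\min\{1,V\}$, condition (2) gives $U\ge C_0b^2\Lambda^2$. Define
$$m_t(v)=\sum_{w_i<t}b_ix_{iv},\qquad z(v)=\sum_i\eta_ix_{iv}.$$

*Step 1: The selected level.* Put $M=\max\{m_t(v),U/t\}\ge U/(2\Lambda)$. By Lemma 2 and (6), $\hat m_t(v)$ has mean $m_t(v)$, variance $O(b^2M)$ and terms of size $O(b^2)$. So it deviates from its mean by more than $M/2$ with probability at most
$$2e^{-cM/b^2}\le2e^{-cC_0\Lambda/2}.$$
For large $C_0$, with probability $1-\beta/2$ no such deviation occurs for any $v$ and any level $t\le t_*$. The level selected for $v$ is then *admissible*, meaning that
$$m_t(v)\le2U/t,\qquad\text{and}\qquad t=t_*\ \text{ or }\ m_{2t}(v)\ge U/(4t).$$
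Admissibility depends only on the dataset. If $t<t'$ are both admissible for $v$, then $U/(4t)\le m_{2t}(v)\le m_{t'}(v)\le2U/t'$. So each item has at most four admissible levels.

*Step 2: Counting items.* We have $\eta_i\ge e^{-s_i}$ and $\delta_i\ge e^{-2s_i}$. Thus $w_i<t$ implies $l_ib_i\le l_i^2e^{3s_i}\delta_i\le e^{3t}\delta_i$. Since $\sum_i\delta_i\le U$, we get $\sum_vm_t(v)\le e^{3t}U$. A level $t<t_*$ is therefore admissible for at most $4te^{6t}\le e^{8t}$ items. The same bound holds for $t_*$, because $d\le e^{t_*}$.

Next, (6) gives
$$z(v)\le U/t+\sum_{\lambda_i<t}\eta_ix_{iv}.$$
Summed over $v$, the last term is at most $e^tU$. Hence at most $te^t\le e^{2t}$ items have $z(v)>2U/t$, and every item has $z(v)\le U/t_0$. Grouping the items according to $U/t<z(v)\le2U/t$ gives, for every $A>0$,
$$\sum_{v:\,z(v)>0}e^{-AU/z(v)}\le\sum_{t\text{ a level}}e^{4t-At/2}.\tag{7}$$

*Step 3: The error.* Fix $v$ and an admissible level $t$. The sum in line 5 of Algorithm 1 has mean $nf_v$ and independent terms of size $O(b)$. By Lemma 2 and (6), its variance is
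$$\lesssim U/\Lambda+m_t(v)+U/t+z(v)\lesssim U/t+z(v).$$
Also $\sqrt U/b\ge t/2$. For $A\ge1$, Bernstein's inequality bounds the probability of a deviation larger than $A\sqrt U$ by $2e^{-cAt}+2e^{-cAU/z(v)}$, where the last term is zero if $z(v)=0$.

Sum over all admissible pairs $(v,t)$. By Step 1, Step 2 and (7), the total is at most $e^{-t_0}/2=\beta/2$ for a large absolute constant $A$. The error is thus at most $A\sqrt U/n$. ∎

### 4.3 Optimality Analysis

Assume (3) and fix a protocol with error $\alpha$. Put
$$\Delta=\max\big\{n\alpha,\ l_{\max}\Lambda/\min\{1,\varepsilon^2\}\big\}.$$
The protocol *fails* if some estimated count $n\hat f_v$ is wrong by more than $\Delta$. We will show that $nV\lesssim\Delta^2$.

Let $q=\lfloor d/2\rfloor$. Items outside $[q]$ are *fillers*. A word $X\in[q]^{l_i}$ represents the set of its entries, completed by fillers in a fixed way to size $l_i$. Given the coins, define
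$$\eta_i^0=\sum_y\min_{|T|=l_i}Q_i(y\mid T),\qquad\eta_i=\max\{\eta_i^0,e^{-s_i}\},\qquad\kappa_i=\frac{\varepsilon+\ln\eta_i}{l_i}\in[s_i,2s_i].$$
For any input distribution, the mutual information between input and report satisfies
$$I(X;Y_i)\le\ln\sum_y\max_{|T|=l_i}Q_i(y\mid T)\le l_i\kappa_i.\tag{8}$$

**Lemma 3.** *Fix the coins and let the transactions be independent. Let $t\le\Lambda$ be a level, let $a_1,\dots,a_M$ be distinct items, and put $\xi_{ik}=\mathbf 1[a_k\in T_i]$. Suppose that each $O_{ik}$ is an observation of user $i$ alone that determines $Y_i$ and all $\xi_{ik'}$ with $k'\ne k$. If*
$$\sum_i\mathbb E\operatorname{Var}(\xi_{ik}\mid O_{ik})\ge2^{15}\Delta^2/t\quad\text{for every }k,$$
*then the protocol fails with probability at least $\frac1{16}\min\{1,Me^{-t/64}\}$.*

*Proof.* Put $x=t/256$, which is at least $8$ for small $\beta_0$. Let $S$ be a centered sum of independent Bernoulli variables with variance $\sigma^2\ge64\Delta^2/x$. Since $\Delta\ge t$, we have $\theta:=\sqrt x/\sigma\le1/2$.

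The bounds $1+y+y^2/3\le e^y\le1+y+y^2$ for $|y|\le1$ give $\mathbb Ee^{\theta S}\ge e^{x/4}$ and $\mathbb Ee^{2\theta S}\le e^{4x}$. By the Paley–Zygmund inequality, $\theta S\ge x/4-\ln2>x/8$ with probability at least $e^{-4x}/4$. On this event $S>\Delta$. The same holds for $-S$. So any fixed guess of $S$ is wrong by more than $\Delta$ with probability at least $e^{-4x}/4$.

Now condition on $(O_{ik})_i$. This fixes all estimates and the counts of $a_1,\dots,a_{k-1}$, and it leaves the $\xi_{ik}$ independent. Their total conditional variance is a sum of independent terms in $[0,1/4]$ with mean at least $128\Delta^2/x$. By Chebyshev's inequality, it is at least $64\Delta^2/x$ with probability at least $1/2$.

Let $P$ be the failure probability. The event that $a_k$ is the first item of the list with a wrong count has probability at least $(1/2-P)e^{-4x}/4$. These events are disjoint. Hence either $P>1/4$ or $P\ge Me^{-4x}/16$. ∎

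**Lemma 4.** *There is a distribution on datasets, independent of the coins, such that $\|\eta^0\|_\lambda\lesssim\Delta^2$ for all coins whose failure probability under it is at most $4\beta$.*

*Proof.* Fix $l_{\max}$ disjoint pairs of items. User $i$ takes one uniform item from each of the first $l_i$ pairs. Her report can be generated by first tossing a coin of bias $\eta_i^0$ and, on heads, sampling from a law that ignores her input.

Fix a level $t$ whose class $G=\{i:t\le\lambda_i<2t\}$ is nonempty. All users of $G$ use the first $M=\lceil\beta e^t\rceil$ pairs. Let $a_k$ be the first item of pair $k$. For $i\in G$, reveal the coin toss, the report, and the choices in all pairs other than $k$. For the other users, reveal everything. The expected conditional variances sum to at least $\frac14\sum_G\eta_i^0$.

We have $Me^{-t/64}\ge\beta^{1/64}$: use $M=1$ if $t=t_0$, and $M\ge e^{t/2}$ otherwise. Since $\beta^{1/64}/16>4\beta$, Lemma 3 forces $t\sum_G\eta_i^0\lesssim\Delta^2$. Apply (4). ∎

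The next lemma is the main step. It turns the information bound (8) into false matches while losing only a constant in $\kappa_i$.

**Lemma 5.** *There is a distribution on datasets, independent of the coins, such that $\|(e^{-\kappa_i})_i\|_w\lesssim\Delta^2$ for all coins whose failure probability under it is at most $4\beta$.*

*Proof.* *Step 1: The distribution.* Treat the nonempty classes $G=\{i:t\le w_i<2t\}$ independently. By (3), each has $t\le\Lambda$. Put $K=1$ if $t=t_0$, and $K=\lceil e^{t/16}\rceil$ otherwise. Draw a list $\mathbf a=(a_1,\dots,a_K)$ of independent uniform items of $[q]$. For $i\in G$, put
$$\zeta_i=\frac1{2s_i+30},\qquad\theta_i=e^{-(s_i+30)/2},\qquad H_i=\kappa_i+30.$$
Only $H_i$ depends on the coins.

If $t\ge2t_0$, then $\ln l_i+s_i\ge t/2$. So in all cases $K\le2(l_ie^{s_i})^{1/8}$. For large $C_0$ and small $\beta_0$, this and (3) give
$$\theta_i\lceil K/l_i\rceil\le\zeta_i,\quad \frac{2l_iK}q\le e^{-H_i},\quad \frac{K^2}q\le\frac14,\quad H_ie^{-H_i}\le\theta_i\le H_i^{-2},\quad H_i\le5t.\tag{9}$$

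User $i$ generates her word $X$ as follows.

- She draws a uniform shift $R$ and assigns index $k$ to the slot $k+R \bmod l_i$.
- She marks each slot independently with probability $\zeta_i$. Let $J$ be the set of marked slots.
- A marked slot takes the value $a_k$ with probability $\theta_i/\zeta_i$, for each $k$ assigned to it. This is possible by (9).
- Every remaining slot receives a *fresh* uniform value in $[q]$.

Different slots use different indices. Hence, after averaging over $\mathbf a$, the word $X$ is uniform and independent of the shift, the marks and the choices of indices.

*Step 2: Information in one slot.* Fix the coins and a user, and drop the subscript $i$. For a slot $j$, let $\Gamma_j=(J\setminus\{j\},X_{J\setminus\{j\}})$ and
$$L=\frac{Q(Y\mid\Gamma_j,X_j)}{Q(Y\mid\Gamma_j)},$$
where unspecified slots are averaged uniformly.

For uniform $X$ and fixed $J$, independence of the slots and (8) give $\sum_{j\notin J}I(X_j;Y\mid X_J)\le l\kappa$. Averaging over $J$ yields
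$$\frac1l\sum_jI(X_j;Y\mid\Gamma_j)\le\frac\kappa{1-\zeta}\le\kappa+1.$$

Let $j$ be the slot of index $k$, and let $E_1$ be the event that this slot is marked and chooses index $k$. Put
$$W=\min\{H,(H-\ln L)_+\},\qquad W_{ik}(\mathbf a)=\mathbb E[W\mid\mathbf a,E_1].$$
The slot $j$ is uniform. So, given $E_1$ and averaging over $\mathbf a$, we have $\mathbb E\ln L\le\kappa+1$. Also $\mathbb E(\ln(1/L))_+\le\mathbb E[1/L]\le1$. Since $W\ge H-(\ln L)_+$, we obtain
$$\mathbb E\,W_{ik}(\mathbf a)\ge28.\tag{10}$$

*Step 3: Conditional variance.* Fix a list $\mathbf a$ of distinct items. Let $O_{ik}$ consist of $O'=(R,\Gamma_j,Y)$ and the indicators $\xi_{ik'}$ for $k'\ne k$. Let $E_0$ be the event that slot $j$ is unmarked. Let $N$ be the event that some fresh value lies in the list, so that $\mathbb P(N)\le lK/q$.

Outside $N$, we have $\xi_{ik}=1$ on $E_1$ and $\xi_{ik}=0$ on $E_0$. In both cases the other indicators are the same function of $\Gamma_j$. Using $yy'/(y+y')\ge\frac12\min\{y,y'\}$, we get
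$$2\,\mathbb E\operatorname{Var}(\xi_{ik}\mid O_{ik})\ge\sum_{o}\min\{\mathbb P(O'=o,E_1),\mathbb P(O'=o,E_0)\}-\frac{lK}q.$$
Given $R$ and $\Gamma_j$, the two probabilities are $\theta Q(y\mid\Gamma_j,a_k)$ and $(1-\zeta)Q(y\mid\Gamma_j)$. The sum is therefore at least $\frac12\mathbb E[\min\{\theta,1/L\}\mid\mathbf a,E_1]$.

Now $W\le e^H/L$, and $W\le H\le e^H\theta$ by (9). So $\min\{\theta,1/L\}\ge e^{-H}W$. Using (9) once more,
$$\mathbb E\operatorname{Var}(\xi_{ik}\mid O_{ik})\ge\tfrac14e^{-H_i}\big(W_{ik}(\mathbf a)-1\big).$$

Let $\overline W_k\in[0,5t]$ be the average of $W_{ik}$ over $i\in G$, with weights proportional to $e^{-H_i}$. Call $k$ *hard* if $\overline W_k\ge2$. For a hard index, the expected conditional variances sum to at least $\frac14\sum_Ge^{-H_i}$. For users outside $G$, we reveal everything.

*Step 4: There are enough hard indices.* If $t=t_0$, then (10) shows that the only index is hard with probability at least $1/t_0$.

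Let $t\ge2t_0$ and $F_i=\frac1K\sum_kW_{ik}$. We can write $F_i=\mathbb E_\omega\phi_\omega(\mathbf a)$, where $\omega$ records a uniform $k$, the shift, and the marks and index choices in the other slots. The function $\phi_\omega\in[0,H_i]$ depends only on the entries of $\mathbf a$ that $\omega$ uses. Any given entry is used with probability at most $p_0=1/K+\theta_i$.

We apply the variance drop argument (see [20]). In the Hoeffding decomposition, the component of $\phi_\omega$ on a nonempty set $S$ vanishes unless $\omega$ uses all of $S$. By Cauchy–Schwarz,
$$\|(F_i)_S\|_2^2\le p_0\,\mathbb E_\omega\|(\phi_\omega)_S\|_2^2.$$
Summing over $S$ gives $\operatorname{Var}F_i\le p_0H_i^2\le2$, by (9) and $K\ge25t^2$.

By convexity, $\frac1K\sum_k\overline W_k$ also has variance at most $2$, and its mean is at least $28$. So with probability at least $1/2$, it is at least $7$ and the items of the list are distinct. In that case at least $K/t\ge e^{t/64}$ indices are hard.

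*Step 5: Conclusion.* Suppose that $\frac14\sum_Ge^{-H_i}\ge2^{15}\Delta^2/t$. Condition on the lists of all classes and apply Lemma 3 to the hard indices. The failure probability is at least
$$\tfrac1{16}\min\{1/2,\ \beta^{1/64}/t_0\}>4\beta,$$
a contradiction. Hence $t\sum_Ge^{-\kappa_i}\lesssim\Delta^2$, and (4) completes the proof. ∎

Call the coins *good* if their failure probability is at most $4\beta$ under both distributions. By Markov's inequality, they are good with probability at least $1/2$. From now on we condition on good coins. The protocol then fails with probability at most $2\beta$ on every dataset.

Put $\bar\eta_i=\mathbb E\eta_i$. We have $\eta_i\le\eta_i^0+e^{-\kappa_i}$, and $e^{-\kappa_i}$ is convex in $\eta_i$. Lemmas 4 and 5 and Jensen's inequality give
$$\|\bar\eta\|_\lambda\lesssim\Delta^2,\qquad\big\|\big((e^\varepsilon\bar\eta_i)^{-1/l_i}\big)_i\big\|_w\lesssim\Delta^2,\qquad\|(e^{-2s_i})_i\|_w\lesssim\Delta^2.\tag{11}$$

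**Lemma 6.** *Let $\Theta$ be a random variable that includes the coins and determines distinct target items $a_1,\dots,a_M$. Let $\Delta'\ge\Delta$. Consider the following models, with transactions chosen without using the coins.*

- *In the null model, the users are independent given $\Theta$, and each holds any given target with probability at most $1/2$. With probability $1-\beta$, all target counts are within $\Delta'$ of their conditional means.*
- *In alternative $k$, each user $i$ in a set $G$ draws a null transaction. With probability $\tau_i$, she edits it so that it contains $a_k$ and gains no other target.*

*Suppose that, for all $\tau\in[0,1]^G$, the Kullback–Leibler divergence of $(\Theta,Y_1,\dots,Y_n)$ from the null, averaged over $k$, is at most $\sum_G\tau_i^2/c_i$. Then*
$$\ln(M/\beta)\sum_Gc_i\lesssim\Delta'^2+\Delta'\ln(M/\beta)\max_Gc_i.$$

*Proof.* Put $\tau_i=16\Delta'c_i/\sum_Gc_j$. If some $\tau_i>1$, the conclusion is immediate.

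Otherwise, let $E_k$ be the event that $a_k$ is the only target whose estimated count exceeds its null mean by more than $2\Delta'$. These events are disjoint, and their null probabilities sum to at most $3\beta$.

Under alternative $k$, the number of users who gain $a_k$ has conditional mean at least $8\Delta'\ge16$. By Chebyshev's inequality, it exceeds $4\Delta'$ with probability at least $3/4$. So $E_k$ has probability at least $3/4-3\beta\ge1/2$.

Data processing and joint convexity show that the average divergence is at least
$$\tfrac12\ln\frac M{3\beta}-\ln2\ge\tfrac14\ln\frac M\beta.$$
By hypothesis it is at most $256\Delta'^2/\sum_Gc_i$. ∎

**Theorem 3 (Lower Bound).** *Under (2) and (3), every non-interactive protocol has error $\Omega(\sqrt{V/n})$.*

*Proof.* *Step 1: Rare items.* In the null model, every word is uniform on $[q]^{l_i}$. The targets are all items of $[q]$, and an edit overwrites a uniform slot with the target.

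By (3), $l_i\le\sqrt d\,e^{-2s_i}$. Also $\Lambda\le2t_0\sqrt d$. Hence
$$\Lambda\sum_il_i/q\lesssim t_0\sum_ie^{-2s_i}\lesssim\Delta^2$$
by (11). Bernstein's inequality now allows $\Delta'=C\Delta$.

Fix the coins, a user and a report $y$. Put $\varphi(X)=Q_i(y\mid X)$ and $m_y=\min_{|T|=l_i}Q_i(y\mid T)$. Since $m_y\le\varphi\le e^\varepsilon m_y$,
$$\frac{\operatorname{Var}\varphi}{\mathbb E\varphi}\le\frac{(e^\varepsilon m_y-\mathbb E\varphi)(\mathbb E\varphi-m_y)}{\mathbb E\varphi}\le\chi m_y.$$
Bound the divergence by the chi-square divergence, and use convexity in the choice of the slot. Averaged over the targets, this user contributes at most
$$\frac{\tau_i^2}{l_i}\sum_y\sum_j\frac{\operatorname{Var}\mathbb E[\varphi\mid X_j]}{\mathbb E\varphi}\le\frac{\tau_i^2}{l_i}\sum_y\frac{\operatorname{Var}\varphi}{\mathbb E\varphi}\le\frac{\tau_i^2\chi\eta_i}{l_i}.$$
After averaging over the coins, Lemma 6 applies with
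$$c_i=\frac{l_i}{\chi\bar\eta_i}\le\frac{l_ie^{\varepsilon/2}}\chi\lesssim\frac\Delta\Lambda.$$
As $\ln(q/\beta)\asymp\Lambda$, we obtain
$$\frac\Lambda\chi\sum_i\frac{l_i}{\bar\eta_i}\lesssim\Delta^2.\tag{12}$$

*Step 2: Long transactions.* Fix a level $t$ for which $G=\{i:l_i\ge\varepsilon,\ t\le w_i<2t\}$ is nonempty. These users have $s_i<1$, and so $l_i\ge M:=\lceil\beta e^{t-1}\rceil$. Note that $\ln(M/\beta)\asymp t$.

Let $\Theta$ include a uniformly random ordering of $l_{\max}$ fixed disjoint pairs of items of $[q]$. In the null model, user $i\in G$ takes a uniform item from each of the first $l_i$ pairs. The other users hold fillers. Target $a_k$ is the first item of the $k$-th pair, and an edit selects it in that pair. By (11), $t|G|\lesssim\Delta^2$, so Hoeffding's inequality allows $\Delta'=C\Delta$.

Fix the coins and the unordered set of pairs of user $i$. Given a report $y$, her binary choices have posterior density at most $e^\varepsilon$ with respect to the uniform law. The posterior thus has divergence at most $\varepsilon$ from that law. Write $(1+\nu_j(y))/2$ for the posterior probability of the first item of pair $j$. Superadditivity of the divergence and Pinsker's inequality give $\sum_j\nu_j(y)^2\le2\varepsilon$.

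Editing pair $j$ with probability $\tau_i$ multiplies the probability of $y$ by $1+\tau_i\nu_j(y)$. The chi-square divergence is therefore $\tau_i^2\,\mathbb E\nu_j(Y)^2$. Given her set of pairs, the $k$-th pair is uniform in that set. So she contributes at most $2\tau_i^2\varepsilon/l_i$ on average.

Lemma 6 applies with $c_i=l_i/(2\varepsilon)\le\Delta/\Lambda$ and gives $t\sum_Gl_i/\varepsilon\lesssim\Delta^2$. By (4),
$$\big\|\big(\mathbf 1[l_i\ge\varepsilon]\,l_i/\varepsilon\big)_i\big\|_w\lesssim\Delta^2.\tag{13}$$

*Step 3: Conclusion.* The vector $\bar\eta$ is feasible in (1), and the corresponding $\delta_i$ is at most $(e^\varepsilon\bar\eta_i)^{-1/l_i}+\mathbf 1[l_i\ge\varepsilon]\,l_i/\varepsilon$. Hence (11)–(13) give $nV\lesssim\Delta^2$.

Condition (2) implies
$$nV\ge C_0\big(l_{\max}\Lambda/\min\{1,\varepsilon^2\}\big)^2,$$
where for $\varepsilon\le1$ we use $V\ge\Lambda/\varepsilon^2$. For large $C_0$, the maximum defining $\Delta$ must therefore equal $n\alpha$. Thus $\alpha\gtrsim\sqrt{V/n}$. ∎

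Theorems 2 and 3 together prove the Main Theorem.

**Corollary 1.** *In the stated ranges, the last three rows of Table 1 equal $V$ up to absolute constants.*

*Proof.* In the first two ranges, $s_i\le1$. So $\eta_i\asymp1$, $w_i\asymp\lambda_i\le\Lambda$ and $\delta_i\asymp l_i/\varepsilon\ge1$. Substituting into (1) gives both formulas.

For a common length $l\le\varepsilon$, convexity lets us take all $\eta_i$ equal. We then minimize
$$a/\eta+\lambda\eta+w(e^\varepsilon\eta)^{-1/l},\qquad a=l\Lambda/\chi\asymp l\Lambda e^{-\varepsilon}.$$
This expression is at least $a$. By the weighted mean inequality, it is also at least $\sqrt{a\lambda}$ and at least $(\lambda w^l)^{1/(l+1)}e^{-s}$. The feasible choice
$$\eta=\min\Big\{1,\ \max\big\{\sqrt{a/\lambda},\ e^{-s}(w/\lambda)^{l/(l+1)}\big\}\Big\}$$
attains the sum of these three bounds up to a constant. ∎

The maximum over $D$ in Table 1 cannot be replaced by the sum $\sum_il_i\ln(l_i/\beta)$. Fix $\beta$, and let the users of length $\lceil e^{2^k}\rceil$ have total length proportional to $2^{-k}$. Then the sum exceeds the maximum by a factor of order $\ln\ln l_{\max}$.

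### 4.4 Complexity Analysis

The set $Z$ need not be listed. Identify the real and dummy items with points of a binary field of size at least $\max\{2d+1,1/p\}$. Fix a subset $F$ of the field with density $p$, which is possible because $p$ is a power of two.

Replace $\mu_p$ by the law of a uniform polynomial $P$ of degree at most $l$, and let $P$ match $v$ when $P(v)\in F$. Any $l+1$ values of $P$ are independent and uniform, so Lemma 1 and (5) are unchanged. The accuracy proofs use nothing else about the reports.

The user samples the values of $P$ on her padded transaction and at one further point, and then interpolates. She sends $O(l_i(\log d+\varepsilon))$ bits and needs no public randomness. A query costs one polynomial evaluation per user. These reports are longer than the $O(\log d)$-bit reports of IHFO.

## 5 Conclusions

Under conditions (2) and (3), the optimal maximum error of a non-interactive frequency oracle with public lengths is $\Theta(\sqrt{V/n})$, for arbitrary lengths and budgets. The three terms of $V$ account for the noise on rare items, for reports that ignore the data, and for false matches.

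We have not optimized the constants or run experiments. We have also not determined the optimal error below the thresholds (2) and (3), or for interactive protocols.
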